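\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exemp}[thm]{Example}
\newtheorem*{Definition}{Definition}

\title{Exact limits of reward-free allocation\\ in the risk-volatility bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hongler and Rivier compared a Brownian bandit arm with a super-diffusive one and
obtained a phase diagram that does not depend on the common reward function. We
determine how far the allocation policy itself can be made independent of the reward.
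The arms are independent and start at the origin. A single policy, which sees only
their positions, must earn a fixed fraction of the optimal discounted value for every
non-negative increasing reward. In their model, the best fraction that can be
guaranteed for all parameters is exactly $(8\sqrt{291}-96)/49=0.8259\ldots$ Outside an
explicit wedge of parameters it is exactly $2(\sqrt2-1)=0.8284\ldots$ With many arms,
volatility and risk behave very differently. For $N$ driftless Brownian arms with
arbitrary volatilities, the fraction exceeds $3/4$ for every $N$, and its worst case
converges to a recursively defined constant slightly above $4/5$. For $N$ arms whose
risk comes from bounded, Lipschitz, odd and non-decreasing drifts, the worst case is
exactly $2/(N+1)$, even if the drifts are arbitrarily small.
\end{abstract}

\noindent{\bf MSC2020 classification code:} 60G40, 93E20, 60J60.

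\section{Problem, motivation and results}

\subsection{Introduction}

Suppose that you manage a few assets on behalf of many clients. You know how the assets
fluctuate, and you know that every client prefers more to less. One client wants to
avoid a loss, another cares only about reaching a distant target, and you must follow
the same policy for all of them. What can you promise to each client, compared with the
policy that she would have chosen for herself?

\medskip\noindent
We study this question for the multi-armed bandit (MAB) with diffusive arms and a common
reward function $h$. For a given $h$, the problem is solved by engaging the arm with the
largest Gittins' index. This is due to Karatzas \cite{K} for diffusions and was developed
further in \cite{M,EK,KM}. Explicit indices continue to be found for new dynamics and
decision times, again for a given reward \cite{NPYZ}.

\medskip\noindent
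Hongler and Rivier \cite{HR} used this framework to set volatility against risk, where
risk means a mean-preserving spread \cite{RS,ARH}. Their two-armed bandit (TAB) consists
of a Brownian motion and a dynamic mean-preserving spread (DMPS). They compare the two
indices at a common position and find three regimes: one arm has the larger index
everywhere, or the other does, or the ranking depends on the position. The boundaries
between these regimes do not involve $h$. One may therefore hope to improve their result
to an allocation policy that does not involve $h$ either. The obstacle is that a policy
must also compare arms at different positions. We compute exactly how much is lost, in
the worst case, by the best such policy.

\medskip\noindent
Guarantees that hold for all utility functions at once appear in auction design
\cite{SY}. Guarantees that hold for every tail probability are a standard tool for
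prophet inequalities \cite{CSZ}, where recursively defined sharp constants go back to
\cite{HK}. A prophet knows the future, whereas our benchmark knows only the reward. For
diffusive bandits we are not aware of an earlier bound, apart from the fraction $1/N$
obtained by keeping one of the $N$ arms chosen at random.

\subsection{Model}

We consider $N\ge2$ arms driven by independent Wiener processes:
\begin{equation}\label{ARMS}
\dd X^{(i)}_t=\mu_i\bigl(X^{(i)}_t\bigr)\dd t+\sigma_i\,\dd W^{(i)}_t,
\qquad X^{(i)}_0=0,\qquad \sigma_i>0 .
\end{equation}
Throughout the paper, each drift $\mu_i$ is odd, non-decreasing, bounded and Lipschitz.
We call such an arm a {\it spread arm}, because $X^{(i)}_t$ is a mean-preserving spread
of $\sigma_iW^{(i)}_t$.\footnote{For a convex Lipschitz $g$, put
$u(t,x)=\E g(x+\sigma W_t)$. By It\^o's formula,
$\E g(X_t)-\E g(\sigma W_t)=\int_0^t\E[\mu(X_s)\,\partial_xu(t-s,X_s)]\dd s$. This is
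non-negative, since both factors are non-decreasing in $X_s$ and the first is centered.}
The TAB of \cite{HR} is the case $N=2$ with
\begin{equation}\label{TAB}
\mu_1=0,\qquad
\mu_2(x)=\sigma_2\sqrt{2\Gamma}\,\tanh\Bigl(\frac{\sqrt{2\Gamma}}{\sigma_2}\,x\Bigr),
\qquad \Gamma\ge0 .
\end{equation}
Let $\J(\theta,h)$ be the expected reward of a policy $\theta$, discounted at rate
$\alpha>0$, and let $\J^*(h)=\sup_\theta\J(\theta,h)$. Let $\mathcal H$ be the class of
admissible rewards of \cite{K,HR}, normalized by $h(-\infty)=0$. Precise definitions are
in Section \ref{SEC2}. Our object of study is the {\it reward-free ratio}
\begin{equation}\label{RATIO}
\R:=\sup_{\theta}\ \inf_{h\in\mathcal H}\ \frac{\J(\theta,h)}{\J^*(h)} .
\end{equation}
The policy may be randomized and may depend on $\alpha$ and on the dynamics. It observes
the positions of the arms, but not the rewards.

\subsection{Results}

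We prove three results. Each combines a policy with an example that limits all policies.

\begin{itemize}
\item[a)] {\bf The exact constant for the risk-volatility TAB.} For Eq.\eqref{TAB}, the
infimum of $\R$ over all parameters is
\[
\rho_*:=\frac{8\sqrt{291}-96}{49}=0.8259\ldots
\]
Outside an explicit wedge contained in the mixed regime of \cite{HR}, the infimum is
$2(\sqrt2-1)=0.8284\ldots$ This second value is approached in the regime where the
Brownian arm has the larger index at every position and for every reward. Even there, a
loss of about $17\%$ can be unavoidable (Theorem \ref{THM:TAB}).

\item[b)] {\bf Volatility alone costs a bounded factor.} For any number of driftless
Brownian arms, $\R>3/4$. The infimum of $\R$ over the volatilities lies between
$(1-\frac1{2N})\rho_N$ and $\rho_N$, where $\rho_N$ is given by an explicit recursion.
It therefore converges to $\rho_\infty=\lim\rho_N$, and $0.8<\rho_\infty<0.808$
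(Theorem \ref{THM:BM}).

\item[c)] {\bf Risk can cost a factor proportional to the number of arms.} Over all
families of $N$ spread arms, the infimum of $\R$ is exactly $2/(N+1)$. It is approached
with nearly equal volatilities and arbitrarily small drifts of the form
$\varepsilon\tanh(x/L)$ (Theorem \ref{THM:RISK}). In particular, the constant in a) falls
to $2/3$ when the height and the width of the drift in Eq.\eqref{TAB} vary independently.
\end{itemize}

\noindent
Section \ref{SEC2} uses classical facts to turn the allocation problem into a selection
among independent random variables. Section \ref{SEC3} treats the TAB, Section
\ref{SEC4} the Brownian arms and Section \ref{SEC5} general spread arms.

\section{Gittins' index and the running minimum}\label{SEC2}

We describe policies by the time that they give to each arm, as in \cite{M}.

\begin{Definition}[Rewards, policies and values]\leavevmode
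\begin{itemize}
\item[1.] The class $\mathcal H$ consists of the bounded, strictly increasing functions
$h$ with bounded first and second derivatives, $h(-\infty)=0$ and $h'(\pm\infty)=0$.

\item[2.] A {\it policy} is a family $\theta=(\theta_1,\dots,\theta_N)$ of non-negative,
non-decreasing processes with $\sum_i\theta_i(t)=t$. Each event
$\{\theta_i(t)\le s_i\text{ for all }i\}$ must be determined by the paths of the arms
$X^{(i)}$ on $[0,s_i]$ and by an independent random seed.

\item[3.] For a bounded measurable $h$, the {\it expected reward} is
\[
\J(\theta,h):=\E\sum_{i=1}^N\int_0^\infty\alpha\ee^{-\alpha t}\,
h\bigl(X^{(i)}_{\theta_i(t)}\bigr)\,\dd\theta_i(t).
\]
The normalizing factor $\alpha$ has no effect on $\R$. We write
$h_z:=\one_{(z,\infty)}$ for the step reward at level $z$, and $V(z):=\J^*(h_z)$.
\end{itemize}
\end{Definition}

\noindent
All the policies that we construct engage one arm at a time and switch finitely often.
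Our results thus also hold for that narrower class of policies.

\subsection{A single arm at an exponential time}

Fix a spread arm $X$ and write $\underline X_t=\min_{s\le t}X_s$. Let $T$ be an
independent exponential time of rate $\alpha$, and put
\[
Y:=X_T,\qquad m:=\underline X_T .
\]
Let $\varphi$ be the positive decreasing solution of
$\frac{\sigma^2}2\varphi''+\mu\varphi'=\alpha\varphi$ with $\varphi(0)=1$. By symmetry,
$\varphi(-x)$ is the increasing solution. Let
$\nu(y)=\exp(2\sigma^{-2}\int_0^y\mu)$ be the speed density. We use the standard formulas
for hitting times and for the Green function \cite[Chapter II]{BS}. For a constant $c>0$,
\begin{equation}\label{GREEN}
\PP_x(m\le\ell)=\frac{\varphi(x)}{\varphi(\ell)}\quad(\ell\le x),\qquad
\PP_x(Y\in\dd y)=c\,\varphi(-x)\varphi(y)\nu(y)\,\dd y\quad(y\ge x).
\end{equation}
We write $\PP=\PP_0$ and define
\[
\psi(z):=\frac{\int_z^\infty\varphi\nu}{\int_0^\infty\varphi\nu},\qquad
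Q:=\frac1{\psi(m)},\qquad U:=\frac1{\varphi(m)},\qquad
f(z):=\min\{1,\psi(z)Q\}.
\]
Under $\PP$ we have $Q\le1$, so that $f(z)=\psi(z)Q$ for $z\ge0$. Part i) of the next
lemma is a classical factorization (see \cite{CFS,BS}).

\begin{lem}\label{LEM:ONE}
Every spread arm has the following properties.
\begin{itemize}
\item[i)] For all $x,z\in\mathbb R$, $\PP_x(Y>z\mid m)=f(z)$.
\item[ii)] For $z\ge0$, $\PP(Y>z)=\PP(Y\le-z)=\psi(z)/2$. For $\ell\le0$,
\[
\E[Q;\,m\le\ell]=\frac{\varphi(-\ell)}{2\varphi(\ell)},
\qquad\text{and in particular }\ \E Q=\frac12 .
\]
\item[iii)] Under $\PP$, the variable $U$ is uniform on $[0,1]$, and
$\E[Q;\,U\le u]\le u^2/2$ for $0\le u\le1$.
\end{itemize}
\end{lem}

\begin{proof}
Symmetry gives $\PP(Y>0)=1/2$, hence $c\int_0^\infty\varphi\nu=1/2$. By
Eq.\eqref{GREEN} and the strong Markov property at the hitting time of $\ell$,
\begin{equation}\label{JOINT}
\PP_x(m\le\ell,\ Y>z)=\frac{\varphi(x)\varphi(-\ell)}{2\varphi(\ell)}\,\psi(z),
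\qquad \ell\le\min(x,z).
\end{equation}
Since $m<Y$ almost surely, the law of $(m,Y)$ is the restriction to $\{\ell<y\}$ of a
product measure whose second factor is $-\psi'(y)\dd y$. This proves i). Part ii) follows
from Eq.\eqref{JOINT}, symmetry and $Q=\PP(Y>0\mid m)$.

The function $1/\varphi$ is the continuous distribution function of $m$, so $U$ is
uniform. Let $y\ge0$. The arm started at $y$ and shifted down by $y$ has drift
$\mu(\cdot+y)\ge\mu$. By the comparison theorem \cite[Proposition 5.2.18]{KS}, it stays
above the arm started at $0$ and driven by the same noise. Therefore
\[
\varphi(y)=\PP_y(m\le0)\le\PP_0(m\le-y)=1/\varphi(-y).
\]
Inserting this in ii), with $\ell=-y$ and $u=1/\varphi(\ell)$, proves iii).
\end{proof}

\begin{exemp}[Brownian motion and the DMPS]\label{EX}
For a Brownian arm, $\varphi(x)=\psi(x)=\ee^{-\sqrt{2\alpha}\,x/\sigma}$, and $Q=U$ is
uniform.

For the DMPS of Eq.\eqref{TAB}, choose the unit of length so that
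$\sigma_2=\sqrt{2(\alpha+\Gamma)}$, and put $\kappa=\sqrt{\Gamma/(\alpha+\Gamma)}\in[0,1)$.
Then $\varphi(x)=\ee^{-x}/\cosh\kappa x$, as in \cite[Lemma 3.2]{HR}, and
$\nu(x)=\cosh^2\kappa x$. Hence $-\psi'(z)=(1-\kappa^2)\ee^{-z}\cosh\kappa z$ and
\begin{equation}\label{PSI}
\psi(z)=\ee^{-z}(\cosh\kappa z+\kappa\sinh\kappa z)
=\frac{1+\kappa}2\,\ee^{-(1-\kappa)z}+\frac{1-\kappa}2\,\ee^{-(1+\kappa)z}.
\end{equation}
This function is convex. It satisfies the following bounds, the first by Jensen's
inequality:
\begin{equation}\label{PSIBOUND}
\psi(z)\ge\ee^{-(1-\kappa^2)z}\quad(z\in\mathbb R),\qquad
\frac{1+\kappa}2\le\ee^{(1-\kappa)z}\psi(z)\le1\quad(z\ge0).
\end{equation}
For $\ell\le0\le x$, Eqs.\eqref{GREEN} and \eqref{JOINT} give
\begin{equation}\label{DMPSLAW}
\begin{gathered}
\PP(m\le\ell)=\ee^{\ell}\cosh\kappa\ell,\qquad
\E[Q;\,m\le\ell]=\tfrac12\ee^{2\ell},\\
\PP(m>\ell\mid Y=-x)=\bigl(1-\ee^{2(\ell+x)}\bigr)^+ .
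\end{gathered}
\end{equation}
These formulas hold for all $\Gamma\ge0$.
\end{exemp}

\subsection{From allocation to selection}

Give each arm its own independent exponential time $T_i$, and attach the subscript $i$ to
all the objects defined above.

A {\it priority} for arm $i$ is a continuous non-decreasing function
$\pi_i:(-\infty,0]\to(0,1]$. Given priorities and an integer $n\ge1$, the policy
$\theta^n$ proceeds in rounds $j=n-1,\dots,0$. In round $j$ it engages the arms
$i=1,\dots,N$ in turn, each until $\pi_i(\underline X^{(i)})\le j/n$. A turn may be empty
or may last forever. Let $I_n$ be the least $i$ that maximizes $\lceil n\pi_i(m_i)\rceil$.
We claim that
\begin{equation}\label{SELECT}
\J(\theta^n,h)=\E\,h(Y_{I_n}).
\end{equation}
To see this, let $\tau_i(v)=\inf\{s:\pi_i(\underline X^{(i)}_s)\le v\}$, so that
$\E\ee^{-\alpha\tau_i(v)}=\PP(\pi_i(m_i)\le v)$. During the turn of arm $i$ in round $j$,
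arm $k$ has been used for a time $\tau_k(\frac jn)$ if $k<i$, and $\tau_k(\frac{j+1}n)$ if
$k>i$. By independence, the expected reward of this turn is
\[
\prod_{k<i}\PP\bigl(\pi_k(m_k)\le\tfrac jn\bigr)
\prod_{k>i}\PP\bigl(\pi_k(m_k)\le\tfrac{j+1}n\bigr)\;
\E\bigl[h(Y_i);\ \tfrac jn<\pi_i(m_i)\le\tfrac{j+1}n\bigr].
\]
Summing over $i$ and $j$ gives Eq.\eqref{SELECT}.

For a bounded non-decreasing $h\ge0$, define the continuous non-decreasing functions
\begin{equation}\label{INDEX}
M_i(\ell):=\frac1{\psi_i(\ell)}\int_\ell^\infty h(y)\bigl(-\psi_i'(y)\bigr)\dd y .
\end{equation}
Up to the factor $\alpha$, this is Karatzas' formula for the Gittins' index. By Lemma
\ref{LEM:ONE}, $M_i(m_i)=\E_x[h(Y_i)\mid m_i]$ for every starting point $x$.

The next statement is a form of Whittle's value formula \cite{Wh}, known in continuous
time from \cite{K,EK,KM}. The same reading of the value as an expected maximum is used for
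Pandora's box in \cite{KWW}. We need the formula for step rewards and without the
condition $\Gamma<\alpha/2$ of \cite{HR}, so we include a proof by Weber's
prevailing-charge argument \cite{We}.

\begin{thm}[Value formula]\label{THM:VALUE}
For every bounded non-decreasing $h\ge0$, we have $\J^*(h)=\E\max_iM_i(m_i)$. In
particular, $V(z)=\E\max_if_i(z)$.
\end{thm}

\begin{proof}
Take the priorities $\pi_i=(1+M_i)/(1+\sup h)$. By Eq.\eqref{SELECT},
$\J(\theta^n,h)=\E M_{I_n}(m_{I_n})$, which tends to $\E\max_iM_i(m_i)$.

For the converse, fix $i$ and enlarge the filtration of $X=X^{(i)}$ at time $0$ by the
other arms and the seed. Apply the identity $\E_xh(Y_i)=\E_xM_i(m_i)$ at a stopping time
$\tau$. Since $\min_{[\tau,s]}X\ge\underline X_s$, we get
\[
\E\int_\tau^\infty\ee^{-\alpha s}\bigl[h(X_s)-M_i(\underline X_s)\bigr]\dd s\ge0,
\]
with equality for $\tau=0$. The corresponding expectation over $[0,\tau]$ is thus
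non-positive.

Given a policy, put $\zeta(s)=\inf\{t:\theta_i(t)>s\}$. The process
$\ee^{-\alpha(\zeta(s)-s)}$ is adapted, right-continuous, non-increasing and
$[0,1]$-valued. It equals $\int_0^1\one_{\{s<\tau_u\}}\dd u$, where $\tau_u$ is the first
time that it is at most $u$. It follows that
\[
\E\int_0^\infty\ee^{-\alpha\zeta(s)}\bigl[h(X_s)-M_i(\underline X_s)\bigr]\dd s\le0 .
\]
Substitute $s=\theta_i(t)$ and sum over $i$. With
$\xi_i(v)=\inf\{s:M_i(\underline X^{(i)}_s)\le v\}$, this gives
\[
\J(\theta,h)\le\int_0^\infty\E\Bigl[\int_0^\infty\alpha\ee^{-\alpha t}
\sum_i\one_{\{\theta_i(t)<\xi_i(v)\}}\dd\theta_i(t)\Bigr]\dd v .
\]
The measure $\sum_i\one_{\{\theta_i(t)<\xi_i(v)\}}\dd\theta_i(t)$ is dominated by $\dd t$
and has mass at most $\sum_i\xi_i(v)$. The expectation is therefore at most
\[
1-\prod_i\E\ee^{-\alpha\xi_i(v)}=\PP\bigl(\max_iM_i(m_i)>v\bigr).
\]
Integrating over $v$ ends the proof.
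\end{proof}

\noindent
All our bounds on $\R$ come from the following two inequalities.

\begin{cor}\label{COR}\leavevmode
\begin{itemize}
\item[i)] Suppose that the priorities $\pi_i(m_i)$ almost surely have a unique maximizer
$I$. Put $S(z):=\PP(Y_I>z)=\E f_I(z)$. Then $\R\ge\inf_zS(z)/V(z)$.
\item[ii)] For finitely many levels $z_j$ and weights $c_j>0$,
\[
\R\le\frac{\E\max_i\sum_jc_jf_i(z_j)}{\sum_jc_j\,\E\max_if_i(z_j)} .
\]
\end{itemize}
\end{cor}

\begin{proof}
We first show that every policy $\theta$ satisfies
\begin{equation}\label{STEPS}
\inf_{h\in\mathcal H}\frac{\J(\theta,h)}{\J^*(h)}
=\inf_{z\in\mathbb R}\frac{\J(\theta,h_z)}{V(z)} .
\end{equation}
For $h\in\mathcal H$ we have $h=\int h_z\,h'(z)\dd z$. Hence
$\J(\theta,h)=\int\J(\theta,h_z)h'(z)\dd z$ and $\J^*(h)\le\int V(z)h'(z)\dd z$, which
gives the inequality $\ge$. Conversely, the functions $g_n(x)=1/(1+\ee^{-n(x-z)})$ belong
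to $\mathcal H$. The arms spend no time at $z$, so $\J(\theta',g_n)\to\J(\theta',h_z)$ for
every policy $\theta'$. In particular $\liminf\J^*(g_n)\ge V(z)$, which gives $\le$.

For i), note that $I_n\to I$ almost surely. For $z\ge0$, Eq.\eqref{SELECT} reads
\[
\J(\theta^n,h_z)=\sum_i\psi_i(z)\,\E[Q_i;\,I_n=i],
\]
and the $N$ coefficients converge to $\E[Q_i;I=i]$. For $z<0$, we have
$|\J(\theta^n,h_z)-S(z)|\le\PP(I_n\ne I)$ and $S(z)\ge S(0)>0$. Thus
$\J(\theta^n,h_z)\ge(1-o(1))S(z)$ uniformly in $z$, and Eq.\eqref{STEPS} applies.

For ii), let $r$ be the value of Eq.\eqref{STEPS} for some policy $\theta$, and put
$h=\sum_jc_jh_{z_j}$. Then $r\sum_jc_jV(z_j)\le\J(\theta,h)\le\J^*(h)$. Now use Theorem
\ref{THM:VALUE}.
\end{proof}

\section{Reward-free allocation for the two-armed bandit}\label{SEC3}

The mixed regime of \cite{HR} is the range of $\sigma_2/\sigma_1$ between the two values
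$\sqrt{1+\Gamma/\alpha}\mp\sqrt{\Gamma/\alpha}$. It contains the wedge
\begin{equation}\label{WEDGE}
\sqrt{1+\frac\Gamma\alpha}-\sqrt{\frac\Gamma\alpha}
<\frac{\sigma_2}{\sigma_1}<\frac1{\sqrt{1+\Gamma/\alpha}},
\end{equation}
which is empty when $\Gamma=0$.

\begin{thm}[Exact constants for the TAB]\label{THM:TAB}
Consider the TAB of Eq.\eqref{TAB}, with $\alpha,\sigma_1,\sigma_2>0$ and $\Gamma\ge0$.
\begin{itemize}
\item[i)] If Eq.\eqref{WEDGE} fails, then $\R\ge2(\sqrt2-1)$. For fixed $\alpha$ and
$\Gamma$, the ratio $\R$ tends to $2(\sqrt2-1)$ as $\sigma_2/\sigma_1\to0$.
\item[ii)] If Eq.\eqref{WEDGE} holds, then $\R\ge\rho_*=(8\sqrt{291}-96)/49$. The ratio
tends to $\rho_*$ along a sequence of parameters in the wedge with $\Gamma/\alpha\to0$.
\end{itemize}
\end{thm}

\noindent
The two guarantees use different policies, which we analyze in two lemmas. Both rely on
the inequality $\max(a,b)\le1-(1-a)(1-b)$ for $a,b\in[0,1]$. By independence and Lemma
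\ref{LEM:ONE}, it gives
\begin{equation}\label{VNEG}
V(-t)\le1-\tfrac14\psi_1(t)\psi_2(t),\qquad t\ge0 .
\end{equation}
The first policy switches at most once. It engages the more dispersed arm until that arm
reaches a fixed stop-loss level, and then keeps the other arm forever.

\begin{lem}\label{LEM:ORDERED}
Let arm $L$ be a DMPS with $\Gamma\ge0$, and let arm $F$ be any spread arm with
$\psi_F\le\psi_L$ on $[0,\infty)$. Then this pair has $\R\ge2(\sqrt2-1)$.
\end{lem}

\begin{proof}
A change of the unit of length does not affect $\R$, so we use the unit of Example
\ref{EX} for arm $L$. Put $q=\sqrt2-1$, so that $1-q^2=2q$ and $(1+q^2)/2=\sqrt2\,q$. Take
the priorities $\pi_L(x)=\ee^x$ and $\pi_F\equiv q$. By Eq.\eqref{DMPSLAW},
\[
\E[Q_L;\,I=L]=\frac{1-q^2}2=q,\qquad
p:=\PP(I=F)=q\cosh(\kappa\ln q)\in[q,\sqrt2\,q].
\]
By Corollary \ref{COR}, it suffices to show that $S\ge2qV$.

\smallskip\noindent{\it Levels $z\ge0$.}
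We have $S(z)=q\psi_L(z)+\frac p2\psi_F(z)$. Eq.\eqref{VNEG} at $t=0$ gives
$\E\max(Q_L,Q_F)\le\frac34$. Therefore
\[
V(z)\le\bigl(\psi_L(z)-\psi_F(z)\bigr)\E Q_L+\psi_F(z)\,\E\max(Q_L,Q_F)
\le\tfrac12\psi_L(z)+\tfrac14\psi_F(z),
\]
and the claim follows from $p\ge q$.

\smallskip\noindent{\it Levels $z=-t<0$.}
Here $1-S(-t)=D(t)+\frac p2\psi_F(t)$, where, by Eq.\eqref{DMPSLAW},
\[
D(t):=\PP(m_L>\ln q,\ Y_L\le-t)
=\frac12\int_t^\infty(1-q^2\ee^{2x})^+\bigl(-\psi_L'(x)\bigr)\dd x .
\]
In view of Eq.\eqref{VNEG}, it is enough to prove that
\[
D(t)+\tfrac12\psi_F(t)\bigl(p-q\psi_L(t)\bigr)\le1-2q .
\]
The left side is affine in $\psi_F(t)\in[0,\psi_L(t)]$, so we check the two endpoints. At
the first, $D(t)\le D(0)=1-p-q\le1-2q$. At the second, we must bound
$\Phi:=D+\frac12\psi_L(p-q\psi_L)$. We have
\[
\Phi(0)=1-\frac p2-\frac{3q}2\le1-2q .
\]
For $t\ge t_0:=-\ln q$ we have $D(t)=0$, and so $\Phi(t)\le p^2/(8q)\le q/4<1-2q$. On
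$[0,t_0]$,
\[
\Phi'(t)=\tfrac12\psi_L'(t)\bigl[1-q^2\ee^{2t}+p-2q\psi_L(t)\bigr].
\]
The bracket is concave and equals $p>0$ at $t=0$, so it changes sign at most once. Since
$\psi_L'<0$, the function $\Phi$ first decreases and then possibly increases. Its maximum
on $[0,t_0]$ is at an endpoint, where it has already been bounded.
\end{proof}

\noindent
From now on we use the unit of Example \ref{EX} for arm $2$. Then
\[
\psi_1(z)=\ee^{-\beta z},\qquad
\beta:=\frac{\sigma_2}{\sigma_1\sqrt{1+\Gamma/\alpha}},
\]
and Eq.\eqref{WEDGE} becomes $1-\kappa<\beta<1-\kappa^2$. Let
$s=(\sqrt{291}-12)/7=0.72267\ldots$ be the positive root of $7s^2+24s=21$, so that
\begin{equation}\label{SDEF}
\rho_*=\frac{8s}7=1-\frac{s^2}3 .
\end{equation}

\begin{lem}\label{LEM:WEDGE}
If $1-\kappa<\beta<1-\kappa^2$, then $\R\ge\rho_*$.
\end{lem}

\begin{proof}
Take the priorities $\pi_1(x)=s\ee^{\beta x}$ and $\pi_2(x)=\ee^x$. The variable
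$U:=Q_1=\ee^{\beta m_1}$ is uniform, and $I=1$ exactly when $m_2<\ln(sU)$. By
Eqs.\eqref{DMPSLAW} and \eqref{SDEF},
\begin{align*}
\E[Q_2;\,I=2]&=\frac{1-s^2\,\E U^2}2=\frac{\rho_*}2,\\
\E[Q_1;\,I=1]&=\E\bigl[sU^2\cosh\bigl(\kappa\ln(sU)\bigr)\bigr]\ge\frac s3=\frac{7\rho_*}{24}.
\end{align*}

\smallskip\noindent{\it Levels $z\ge0$.}
It suffices to show that $V\le\frac12\psi_2+\frac7{24}\psi_1$. Put $c=(1+\kappa)/2$. Since
$\beta>1-\kappa$, Eq.\eqref{PSIBOUND} gives $\psi_2\ge c\psi_1$. Hence
\[
V\le\frac{\psi_2-c\psi_1}2+\psi_1\,\E\max(U,cQ_2)
=\frac{\psi_2}2+\frac{\psi_1}2\bigl(1-c+c^2\,\E Q_2^2\bigr).
\]
By Eqs.\eqref{DMPSLAW} and \eqref{PSIBOUND},
\[
\E Q_2^2=\int_{-\infty}^0\frac{\ee^{2\ell}}{\psi_2(\ell)}\,\dd\ell\le\frac1{3-\kappa^2}.
\]
Finally, the inequality $1-c+c^2/(3-\kappa^2)\le\frac7{12}$ is equivalent to
$4\kappa^2+6\kappa^3\le12\kappa$, which holds on $[0,1]$.

\smallskip\noindent{\it Levels $z=-t<0$.}
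Put $a=\psi_2(t)$ and $b=\psi_1(t)$. Since $\beta<1$ and
$2\beta>2(1-\kappa)\ge1-\kappa^2$, we have $\ee^{-t}\le b$ and $b^2\le a\le1$. Let
$F_i=\PP(I=i,\ Y_i\le-t)$. By Eq.\eqref{VNEG}, it suffices to prove that
\begin{equation}\label{GOAL}
F_1+F_2-\tfrac14\rho_*ab\le1-\rho_*=0.174\ldots
\end{equation}
The power series of $\cosh$ gives $\cosh\kappa y\le1-\kappa^2+\kappa^2\cosh y$. Therefore
\begin{align*}
F_1&=\int_0^b\Bigl(1-\frac ub\Bigr)su\cosh\bigl(\kappa\ln(su)\bigr)\dd u
\le(1-\kappa^2)\frac{sb^2}6+\kappa^2\Bigl(\frac b4+\frac{s^2b^3}{24}\Bigr)\\
&\le0.121\,(1-\kappa^2)+0.272\,\kappa^2b .
\end{align*}
Next, $\E(1-r^2U^2)^+\le2/(3r)$ for every $r>0$. With $r=s\ee^x$ and
Eq.\eqref{DMPSLAW}, this gives
\begin{align*}
F_2&\le\frac{1-\kappa^2}{3s}\int_t^\infty\ee^{-2x}\cosh\kappa x\,\dd x
=\frac{1-\kappa^2}{3s}\,\ee^{-2t}\,\frac{2\cosh\kappa t+\kappa\sinh\kappa t}{4-\kappa^2}\\
&\le\frac1{6s}\,\frac{4(1-\kappa^2)}{4-\kappa^2}\,ab
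\le\frac1{6s}\Bigl(1-\frac34\kappa^2\Bigr)ab .
\end{align*}
As $1/(6s)=0.2306\ldots$ and $\rho_*/4=0.2064\ldots$, we obtain
\[
F_2-\tfrac14\rho_*ab\le\bigl[0.025\,(1-\kappa^2)-0.148\,\kappa^2\bigr]ab
\le0.025\,(1-\kappa^2)-0.148\,\kappa^2b^3 .
\]
The left side of Eq.\eqref{GOAL} is thus at most
\[
0.146\,(1-\kappa^2)+\kappa^2(0.272\,b-0.148\,b^3).
\]
The maximum of the cubic over $b\ge0$ is less than $0.143$, so Eq.\eqref{GOAL} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:TAB}]
i) By Eq.\eqref{PSIBOUND}, we have $\psi_2\le\psi_1$ on $[0,\infty)$ if $\beta\le1-\kappa$,
and $\psi_1\le\psi_2$ if $\beta\ge1-\kappa^2$. A Brownian arm is a DMPS with $\Gamma=0$, so
Lemma \ref{LEM:ORDERED} applies in both cases.

Now fix $\kappa$ and let $\beta\to0$. Take the levels $z_\pm=\pm\beta^{-1/2}$. Then
$f_1(z_\pm)\to U_1$, $f_2(z_+)\to0$ and $f_2(z_-)\to1$. Corollary \ref{COR} ii), with
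weights $1-q$ at $z_+$ and $q$ at $z_-$, gives
\[
\limsup\R\le\frac{\E\max(U_1,q)}{(1-q)/2+q}=\frac{1+q^2}{1+q}=2(\sqrt2-1).
\]

ii) The guarantee is Lemma \ref{LEM:WEDGE}. For sharpness, let $\kappa\to0$ with
$\beta=1-\kappa+\kappa^3$, which lies in the wedge for small $\kappa$. By
Eqs.\eqref{PSI} and \eqref{DMPSLAW}, $Q_2$ converges in law to a uniform variable.
Moreover,
\[
\frac{\psi_2(z)}{\psi_1(z)}
=\ee^{\kappa^3z}\Bigl(\frac{1+\kappa}2+\frac{1-\kappa}2\,\ee^{-2\kappa z}\Bigr)
\]
tends to $1/2$ at $z_1=\kappa^{-2}$ and to $\infty$ at $z_2=\kappa^{-4}$. Apply Corollary
\ref{COR} ii) with $c_1=s/\psi_1(z_1)$ and $c_2=(1-s/2)/\psi_2(z_2)$. For independent
uniform variables $U_1,U_2$, we get
\[
\limsup\R\le\frac{\E\max(sU_1,U_2)}{s\,\E\max(U_1,\frac12U_2)+\frac12(1-\frac s2)}
=\frac{\frac12+\frac{s^2}6}{\frac{13s}{24}+\frac12-\frac s4}
=\frac{12+4s^2}{12+7s}.
\]
By Eq.\eqref{SDEF}, $\rho_*(12+7s)=(12-4s^2)+8s^2$, so this quotient equals $\rho_*$.
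\end{proof}

\section{Reward-free allocation for many Brownian arms}\label{SEC4}

We now let the number of arms grow, keeping all drifts equal to zero. For $N\ge2$, set
$g_N=d_N=1/N$. For $k=N-1,\dots,1$, define $g_k>1/k$ and $d_k>0$ by
\begin{equation}\label{REC}
g_k\Bigl(g_k-\frac1k\Bigr)^k=g_{k+1}\,d_{k+1}^{\,k},\qquad d_k=g_k-\frac1{k+1}.
\end{equation}
The left side of the first equation increases from $0$ to $\infty$ on $[1/k,\infty)$, so
$g_k$ is unique. We put $\rho_N:=1/g_1$. The first values are
\[
\rho_2=2(\sqrt2-1),\qquad \rho_3=0.812\ldots,\qquad \rho_4=0.807\ldots
\]

\begin{thm}[Volatility alone]\label{THM:BM}
Let $R_N$ be the infimum of $\R$ over all families of $N\ge2$ driftless Brownian arms
started at the origin. Then
\[
\max\Bigl\{\frac{15}{16},\,1-\frac1{2N}\Bigr\}\,\rho_N\le R_N\le\rho_N .
\]
The sequence $\rho_N$ is non-increasing, and its limit satisfies $\rho_\infty>4/5$. In
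particular, $R_N>3/4$ for every $N$, and $R_N\to\rho_\infty$.
\end{thm}

\noindent
The policy ranks the arms by volatility. It compares their standardized running minima,
with a bonus that depends only on the rank, and keeps the least volatile arm as a last
resort. The first lemma constructs the bonuses, and the second estimates $\rho_N$.

\begin{lem}\label{LEM:WEIGHTS}
Let $w_1=1$ and $w_{k+1}=w_k(g_{k+1}/g_k)^{1/k}$. Then $w_1>\dots>w_N>0$. Let
$U_1,\dots,U_{N-1}$ be independent and uniform, and let $I$ be the position of the largest
entry of $(w_1U_1,\dots,w_{N-1}U_{N-1},w_N)$. Then
\begin{equation}\label{SHARES}
\E[U_k;\,I=k]=\frac{\rho_N}{k(k+1)}\quad(k<N),\qquad \PP(I=N)=\frac{\rho_N}N .
\end{equation}
Consequently,
\begin{equation}\label{VARIATIONAL}
\rho_N=\min_{v\in(0,\infty)^N}
\frac{\E\max(v_1U_1,\dots,v_{N-1}U_{N-1},v_N)}{\sum_{k<N}\frac{v_k}{k(k+1)}+\frac{v_N}N},
\end{equation}
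and the minimum is attained at $v=w$.
\end{lem}

\begin{proof}
If $g_k\le g_{k+1}$, then $g_k-1/k<d_{k+1}$, contradicting Eq.\eqref{REC}. So the weights
decrease. Eq.\eqref{REC} can be written as
\begin{equation}\label{RECW}
w_kg_k-w_{k+1}d_{k+1}=\frac{w_k}k .
\end{equation}
Let $G(t)=\prod_{j<N}\min(1,t/w_j)$. On $[w_{k+1},w_k]$ we have $G(t)=G(w_k)(t/w_k)^k$.
Since $G(w_1)=1$, it follows that $G(w_k)=\rho_Ng_k$ for all $k\le N$. In particular,
$\PP(I=N)=G(w_N)=\rho_N/N$.

Put $H_k=\int_{w_N}^{w_k}G$. Conditioning on $U_k$ gives $\E[U_k;I=k]=H_k/w_k$ for $k<N$.
We prove that $H_k=\rho_Nw_k/(k(k+1))$ by descending induction. We have
\[
H_{k+1}=\frac{\rho_Nw_{k+1}(g_{k+1}-d_{k+1})}{k+1},\qquad
H_k-H_{k+1}=\frac{\rho_N(w_kg_k-w_{k+1}g_{k+1})}{k+1}.
\]
The first identity reads $0=0$ for $k=N-1$, and is the induction hypothesis otherwise. The
second comes from integrating $G$. Adding them and using Eq.\eqref{RECW} proves
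Eq.\eqref{SHARES}.

Finally, the maximum in Eq.\eqref{VARIATIONAL} is at least the entry in position $I$, with
equality for $v=w$. By Eq.\eqref{SHARES}, the expectation of that entry is $\rho_N$ times
the denominator.
\end{proof}

\begin{lem}\label{LEM:LIMIT}
For all $N\ge2$, we have $\rho_N\ge\rho_{N+1}\ge1/1.2495$.
\end{lem}

\begin{proof}
Restricting Eq.\eqref{VARIATIONAL} for $N+1$ to $v_{N+1}=v_N$ gives the same expression for
$N$. Hence $\rho_{N+1}\le\rho_N$, and we may assume that $N\ge7$. Put
\[
(\gamma_1,\dots,\gamma_5)=(1.2495,\ 0.7493,\ 0.5428,\ 0.4269,\ 0.3522),\qquad
\gamma_k=\frac6{3k+2}\quad(k\ge6).
\]
These numbers satisfy $\gamma_k>1/k$ and
\begin{equation}\label{SUPER}
\gamma_k\Bigl(\gamma_k-\frac1k\Bigr)^k\ge\gamma_{k+1}\Bigl(\gamma_{k+1}-\frac1{k+2}\Bigr)^k .
\end{equation}
For $k\le5$, this is checked by substitution. For $k\ge6$, take $k$-th roots and use
Bernoulli's inequality $(\gamma_{k+1}/\gamma_k)^{1/k}\le1-3/(k(3k+5))$. Then
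Eq.\eqref{SUPER} follows from
\[
(3k-2)(k+2)(3k+5)^2-(3k+2)(3k+7)(3k^2+5k-3)=9k^2-9k-58>0 .
\]
Let $n=N-1\ge6$. We have $N\gamma_n\ge2$ and
\[
\frac1{N(\gamma_n-1/n)}=1+\frac{n+2}{3n^2+n-2}\le1+\frac1{2n}\le2^{1/n}.
\]
Thus $\gamma_n(\gamma_n-1/n)^n\ge N^{-N}=g_Nd_N^{\,n}$, which means that $g_n\le\gamma_n$.
By Eqs.\eqref{REC} and \eqref{SUPER} and descending induction, $g_k\le\gamma_k$ for all
$k\le n$. The case $k=1$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:BM}]
Order the arms so that $\sigma_1\ge\dots\ge\sigma_N$, and put
$\lambda_k=\sqrt{2\alpha}/\sigma_k$. Then $f_k(z)=\min(1,\ee^{-\lambda_kz}U_k)$, where the
$U_k=\ee^{\lambda_km_k}$ are independent and uniform. Take the priorities
$\pi_k(x)=w_k\ee^{\lambda_kx}$ for $k<N$, and $\pi_N\equiv w_N$. Their maximizer is the
variable $I$ of Lemma \ref{LEM:WEIGHTS}, which is independent of $U_N$.

\smallskip\noindent{\it Levels $z\ge0$.}
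The numbers $a_k=\ee^{-\lambda_kz}$ are non-increasing. With $a_{N+1}=0$,
\[
V(z)\le\sum_{k\le N}(a_k-a_{k+1})\,\E\max_{j\le k}U_j=\sum_{k\le N}\frac{a_k}{k(k+1)} .
\]
By Eq.\eqref{SHARES},
\[
S(z)=\rho_N\Bigl(\sum_{k<N}\frac{a_k}{k(k+1)}+\frac{a_N}{2N}\Bigr)\ge\rho_NV(z).
\]

\smallskip\noindent{\it Levels $z<0$.}
Put $b_k=\ee^{\lambda_kz}$ and $b=b_N=\min_kb_k$. We have $f_k(z)\ge U_k$ and
$\E f_N(z)=1-b/2$. Also $\PP(f_k(z)\le u)=b_ku$ for $0\le u<1$. Hence
\[
S(z)\ge\rho_N\Bigl(1-\frac b{2N}\Bigr),\qquad
V(z)=1-\frac{b_1\cdots b_N}{N+1}\le1-\frac{b^N}{N+1}.
\]
This gives the factor $1-\frac1{2N}$. For the factor $\frac{15}{16}$, we need
$8b/N-15b^N/(N+1)\le1$. The maximum of the left side over $b\ge0$ is
\[
\frac{8(N-1)}{N^2}\Bigl(\frac{8(N+1)}{15N^2}\Bigr)^{1/(N-1)} .
\]
For $N\ge7$, both factors are less than $1$. For $N=2,\dots,6$, the product is at most
$0.80,\ 0.87,\ 0.83,\ 0.77,\ 0.71$ respectively. Corollary \ref{COR} i) now gives the lower
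bound on $R_N$.

\smallskip\noindent{\it The example.}
Take $\sigma_k=\varepsilon^{2k}$, the levels $z_k=\varepsilon^{2k+1}$ for $k<N$, and
$z_N=-\varepsilon^{2N-1}$. As $\varepsilon\to0$,
\[
f_i(z_k)\to U_i\one_{\{i\le k\}}\quad(k<N),\qquad
f_i(z_N)\to U_i\quad(i<N),\qquad f_N(z_N)\to1 .
\]
Choose $c_k=w_k-w_{k+1}$ for $k<N$, and $c_N=w_N$. The bound of Corollary \ref{COR} ii)
converges to
\[
\frac{\E\max(w_1U_1,\dots,w_{N-1}U_{N-1},w_N)}{\sum_{k<N}(w_k-w_{k+1})\frac k{k+1}+w_N}.
\]
After a summation by parts, this is the quotient in Eq.\eqref{VARIATIONAL} at $v=w$. Thus
$R_N\le\rho_N$. The remaining assertions follow from Lemma \ref{LEM:LIMIT}.
\end{proof}

\section{Reward-free allocation for many risky arms}\label{SEC5}

Among Brownian arms, the most volatile one is the most likely to exceed any positive
level. Risk destroys this ordering, since each spread arm can be the best for its own
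distant target. The next theorem gives the exact cost.

\begin{thm}[Volatility and risk]\label{THM:RISK}
Every family of $N\ge2$ spread arms started at the origin satisfies
\[
\R\ge\frac2{N+1}.
\]
Conversely, fix $\alpha$, $N$ and $\delta>0$. There is a family with
\[
\R\le(1+N\delta)\Bigl(\frac2{N+1}+2\delta\Bigr)
\]
in which arm $1$ is Brownian with $1<\sigma_1<1+\delta$, and each arm $k\ge2$ has
volatility $1$ and drift $\varepsilon_k\tanh(x/L_k)$, where $0<\varepsilon_k<\delta$ and
$L_k\ge1$.
\end{thm}

\noindent
The example needs arms that look Brownian near the origin but have a prescribed tail.

\begin{lem}\label{LEM:TANH}
Consider the arm with volatility $1$ and drift $\mu(x)=\varepsilon\tanh(x/L)$, where
$\varepsilon,L>0$.
\begin{itemize}
\item[i)] As $z\to\infty$, we have
$-z^{-1}\ln\psi(z)\to\sqrt{\varepsilon^2+2\alpha}-\varepsilon$.
\item[ii)] As $L\to\infty$, the law of $(m,Y)$ converges in total variation to the
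corresponding law for a standard Brownian motion.
\end{itemize}
\end{lem}

\begin{proof}
For a constant drift $b$, the decreasing solution is $\ee^{-r(b)x}$, where
$r(b)=b+\sqrt{b^2+2\alpha}$. On $[x,\infty)$ our drift lies between $\mu(x)$ and
$\varepsilon$. Comparing the hitting times of $x$ gives
\[
\ee^{-r(\varepsilon)(y-x)}\le\frac{\varphi(y)}{\varphi(x)}\le\ee^{-r(\mu(x))(y-x)},
\qquad y\ge x .
\]
Letting $y$ and then $x$ tend to infinity, we get $y^{-1}\ln\varphi(y)\to-r(\varepsilon)$.
Since $y^{-1}\ln\nu(y)\to2\varepsilon$, integrating $\varphi\nu$ proves i).

For ii), observe the paths up to time $T$. By Girsanov's theorem, the relative entropy of
the Brownian motion with respect to the arm is
\[
\frac12\,\E\int_0^T\mu(W_t)^2\dd t\le\frac{\varepsilon^2}{2\alpha^2L^2}.
\]
Pinsker's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:RISK}]
{\it The policy.} Take the priorities $\pi_i=1/\varphi_i$. Then $I$ is the position of the
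largest of the independent uniform variables $U_i$. By Lemma \ref{LEM:ONE},
$\E[Q_i;U_i>u]\ge(1-u^2)/2$, and therefore
\[
\E[Q_i;\,I=i]=\E\bigl[Q_iU_i^{N-1}\bigr]
\ge\int_0^1(N-1)u^{N-2}\,\frac{1-u^2}2\,\dd u=\frac1{N+1}.
\]
For $z\ge0$, this gives $S(z)\ge\frac1{N+1}\sum_i\psi_i(z)$, while
$V(z)\le\sum_i\E f_i(z)=\frac12\sum_i\psi_i(z)$. For $z<0$, we have
$S(z)\ge S(0)\ge\frac N{N+1}$ and $V(z)\le1$. Corollary \ref{COR} i) gives
$\R\ge2/(N+1)$.

\smallskip\noindent{\it The example.}
Fix $0<\varepsilon_2<\dots<\varepsilon_N<\delta$. Put $\lambda_0=\sqrt{2\alpha}$ and
$\lambda_k=\sqrt{\varepsilon_k^2+2\alpha}-\varepsilon_k$ for $k\ge2$. Choose
$\sigma_1\in(1,1+\delta)$ so close to $1$ that $\lambda_1=\sqrt{2\alpha}/\sigma_1$
satisfies
\[
\lambda_0>\lambda_1>\lambda_2>\dots>\lambda_N .
\]
We choose positive numbers $z_1,L_2,z_2,\dots,L_N,z_N$, in this order, so that
\begin{equation}\label{SEPARATE}
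\ee^{-\lambda_0z_k}<\delta\,\psi_k(z_k)\qquad\text{and}\qquad
\psi_j(z_k)<\delta\,\psi_k(z_k)\quad(j\ne k).
\end{equation}
Since $\lambda_0>\lambda_1$, a large $z_1$ satisfies the first inequality. Suppose that
Eq.\eqref{SEPARATE} holds for all indices below $k$. By Lemma \ref{LEM:TANH} ii),
\[
\psi_k(z_j)=2\,\PP(Y_k>z_j)\to\ee^{-\lambda_0z_j}\qquad\text{as }L_k\to\infty .
\]
We can thus take $L_k\ge1$ with $\psi_k(z_j)<\delta\psi_j(z_j)$ for all $j<k$, and with the
law of $(m_k,Y_k)$ within $\delta$ of the standard Brownian law in total variation. By
Lemma \ref{LEM:TANH} i), the function $\psi_k$ has a smaller exponential decay rate than
$\ee^{-\lambda_0z},\psi_1,\dots,\psi_{k-1}$. A large $z_k$ therefore completes the step.

Apply Corollary \ref{COR} ii) with $c_k=1/\psi_k(z_k)$. Since $V(z_k)\ge\psi_k(z_k)/2$, the
denominator is at least $N/2$. By Eq.\eqref{SEPARATE}, the numerator is at most
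$(1+N\delta)\,\E\max_kQ_k$.

It remains to bound this expectation. It equals $\PP(Y_K>0)$, where $K$ is the maximizer
of the $Q_k$. Regard $K$ as a fixed function of $(m_1,\dots,m_N)$, and replace the arms
$2,\dots,N$ by standard Brownian motions. The probability changes by at most $N\delta$. It
becomes $\E U_K\le\E\max_kU_k=N/(N+1)$. Hence
\[
\R\le\frac2N\,(1+N\delta)\Bigl(\frac N{N+1}+N\delta\Bigr),
\]
as claimed.
\end{proof}

\medskip\noindent
We end with three comments. The first concerns the threshold $x_-$ of
\cite[Theorem 4.1]{HR}, below which the Brownian arm has the larger index. It cannot be
chosen independently of the reward. For the step reward $h_z$ and $x<z$, Eq.\eqref{INDEX}
gives
\[
\frac{M_2(x)}{M_1(x)}=\frac{\psi_2(z)}{\psi_1(z)}\,\frac{\psi_1(x)}{\psi_2(x)} .
\]
In the mixed regime $\beta>1-\kappa$, so this tends to infinity with $z$. After smoothing
the step, the DMPS has the larger index at any prescribed position $x$ for some
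$h\in\mathcal H$.

\medskip\noindent
The second concerns the examples. Those giving $2(\sqrt2-1)$ and $\rho_N$ use levels whose
optimal values $V(z)$ are at least $1/2$ in the limit. Those giving $\rho_*$ and $2/(N+1)$
use distant targets of small value, so the loss is large only in relative terms. The
collapse in Theorem \ref{THM:RISK} also requires drifts outside the exactly solvable family
of Eq.\eqref{TAB}. Given any number of arms from that family, keep forever the arm $k$ whose
function $\psi_k$ has the smallest exponential decay rate. By Eq.\eqref{PSIBOUND}, we have
$V(z)\le\max_i\psi_i(z)\le2\psi_k(z)=4\,\PP(Y_k>z)$ for $z\ge0$. For $z<0$ we have
$\PP(Y_k>z)\ge1/2$. Hence $\R\ge1/4$ for these arms.

\medskip\noindent
Finally, Theorem \ref{THM:TAB} with $\Gamma=0$ shows that $R_2=\rho_2$. For $N\ge3$, Theorem
\ref{THM:BM} determines $R_N$ only up to the stated factor, which tends to $1$. We have not
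settled whether $R_N=\rho_N$ for every $N$.

\end{document}
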